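# Worst-case size of solutions and condition numbers in semidefinite and second-order conic optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We construct strictly feasible linear matrix inequalities of order $n$, with integer coefficients of absolute value at most $64$, in which every solution has a coordinate of magnitude $2^{2^{\Omega(n^2)}}$. This matches the upper bound up to the constant in front of $n^2$, whereas Khachiyan's example gives only $2^{2^{\Theta(n)}}$. The condition number of the optimal partition can likewise be as small as $2^{-2^{\Omega(n^2)}}$, even under strict complementarity and nondegeneracy.

For second-order conic optimization with $p$ cones, total dimension $\bar n$ and $\ell$-bit data, we show under the interior point condition that $\ell\bar n^{O(p)}$ bits of accuracy on the central path identify the optimal partition. Under primal and dual nondegeneracy, they also suffice to reach the quadratic convergence region of Newton's method. The underlying bound on the condition number is sharp, up to the constant in the exponent, for $3\le p\le\bar n^{1-\epsilon}$ with fixed $\epsilon>0$. Finally, for real data under the interior point condition, the worst-case number of transition points of a parametric semidefinite problem is $2^{\Theta(n^2)}$.

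**KEYWORDS**
Semidefinite optimization; second-order conic optimization; size of solutions; optimal partition; condition numbers; transition points

**AMS CLASSIFICATION**
90C22, 90C25, 90C51, 90C60

## 1. Introduction

A linear conic optimization problem and its dual are given by

$$
(\mathrm P)\quad \min\{\langle c,x\rangle \mid Ax=b,\ x\in\mathcal K\},\qquad
(\mathrm D)\quad \max\{b^Ty \mid A^Ty+s=c,\ s\in\mathcal K\},
$$

where $y\in\mathbb R^m$. In semidefinite optimization (SDO), $\mathcal K$ is the cone of positive semidefinite matrices of order $n$, and the constraint of (D) is a linear matrix inequality (LMI). In second-order conic optimization (SOCO), $\mathcal K$ is a product of $p$ Lorentz cones $\mathbb L_+^{n_i}=\{x^i\mid x_1^i\ge\|x^i_{2:n_i}\|\}$ of total dimension $\bar n$. We say that the data have *height* $\ell$ if they are integers of absolute value at most $2^\ell$.

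In linear optimization (LO), polynomially many bits describe an optimal solution and identify the optimal partition. This is why interior point methods can be terminated exactly. For SOCO, Mohammad-Nezhad and Terlaky [14], building on Terlaky and Wang [24], showed that the optimal partition leads to a quadratically convergent Newton method under primal and dual nondegeneracy. The accuracy at which this method can start depends on several condition numbers. They observed that one of these can be doubly exponentially small, and they asked for bounds on the others. Their analysis also assumes that the three classes of blocks which fail strict complementarity can be told apart.

Behind these questions is a more basic one: how large, or how small, can the numbers determined by a conic problem be? Porkolab and Khachiyan [20] proved that a feasible LMI of height $\ell$ has a solution with

$$
\log_2\|y\|\le \ell\, n^{O(\min\{m,n^2\})}. \tag{1}
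$$

The standard lower bound is Khachiyan's chain $y_{k+1}\ge y_k^2$, see [21]. It spends a row of the matrix on each squaring and gives $\log_2\|y\|=\ell\,2^{\Theta(\min\{m,n\})}$. Pataki and Touzov [19] showed that such chains are common and that their length is a singularity degree, which never exceeds $n$. The examples known to us therefore leave two gaps: $2^{n}$ against $2^{n^2}$ when there are many variables, and $2^m$ against $n^m$ when there are few.

The algebraic degree of SDO does reach $2^{\Omega(n^2)}$ [8, 17]. This does not close the first gap, since a number of high degree need not be large or small.

The goal of this paper is to close both gaps and to determine the corresponding condition numbers. Our results are as follows.

- The worst-case bit length of the smallest solution of an LMI of order $n$ is $\ell\,2^{\Theta(n^2)}$. The lower bound holds for strictly feasible LMIs (Theorem 3.6).
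- The worst case of $\log(1/\sigma)$, where $\sigma$ is the condition number of the optimal partition of SDO, is also $\ell\,2^{\Theta(n^2)}$. The lower bound holds for nondegenerate, strictly complementary problems (Theorem 3.5).
- For SOCO the corresponding quantity is $\ell\bar n^{\Theta(p)}$ when $3\le p\le\bar n^{1-\epsilon}$. The upper bound holds for all $p$. It also covers the identification of all six classes of the optimal partition and, under nondegeneracy, the start of the Newton method of [14] (Theorems 4.2 and 4.4).
- Bound (1) is sharp when $3\le m\le n^{1-\epsilon}$. These examples are feasible but not strictly feasible (Theorem 5.2).
- A parametric SDO problem of order $n$ can have $2^{\Omega(n^2)}$ transition points, and this is sharp. These examples have coefficients of exponential length (Theorem 5.3).

Sharpness always refers to the order of the exponent, with $\epsilon>0$ fixed. The statements on condition numbers and transition points assume the interior point condition. The lower bounds concern explicit solutions and conditioning. They do not prove that deciding feasibility is hard; see [12] for recent upper bounds on that problem.

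The main idea is that the Schur complement of a matrix of order $4r$ has $\Theta(r^2)$ entries, and a well-conditioned objective can force all of them to vanish. We arrange for $r^2$ of the resulting equations to act as consecutive squarings. Three ingredients have precedents. The index pattern is the one in Strassen's degeneration of matrix multiplication to independent products [22]. Exactness of semidefinite relaxations under small perturbations is studied in [7]. Tarasov and Vyalyi [23] simulated arithmetic circuits by SDO, with separate constraints for each gate, and compared optimal values through duality. Our upper bounds use standard real algebraic geometry, in the spirit of [4, 15] for SDO and of [3, 9] for systems with few quadratic constraints.

Section 2 collects definitions and tools. Section 3 proves the main result, on SDO, and Section 4 treats SOCO. Section 5 discusses LMIs with few variables and parametric problems. Section 6 lists the questions that remain open.

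Throughout, $\oplus$ forms a block diagonal matrix, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_1$ is the $l_1$ norm. We write $X,S$ for $x,s$ in SDO. In SOCO, $R_i:=\operatorname{diag}(1,-1,\dots,-1)$ and $e_i:=(1;0)\in\mathbb R^{n_i}$. Constants in $O(\cdot)$ are absolute.

## 2. Preliminaries

Whenever the central path or the optimal partition is involved, we use the following assumptions.

**Assumption 1.** The map $A$ is surjective.

**Assumption 2.** The interior point condition holds: both (P) and (D) have feasible solutions in $\operatorname{int}(\mathcal K)$.

Our examples minimize a linear function subject to an affine expression lying in $\mathcal K$. Up to signs, this is problem (D). Assumption 1 then says that the affine expression determines the variables.

**Lemma 2.1.** *Suppose that Assumption 1 holds, and that* (D) *is strictly feasible and has a nonempty compact optimal set. Then Assumption 2 holds. If, in addition, the primal and dual optimal solutions are unique and strictly complementary, then they are nondegenerate.*

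*Proof.* Suppose that $b\notin A(\operatorname{int}\mathcal K)$. Separation gives $h\ne0$ with $-A^Th\in\mathcal K$ and $b^Th\ge0$. Then the optimal set of (D) contains a ray, a contradiction. The second statement is proved in [2] for SDO and in [1, Theorem 22] for SOCO. □

### 2.1. Optimal partition and condition numbers

For $\mu>0$, the central solution is the unique interior feasible solution with $XS=\mu I$ in SDO. In SOCO this equation is replaced by

$$
x^i=\frac{\mu\,R_is^i}{(s^i)^TR_is^i},\qquad i=1,\dots,p. \tag{2}
$$

The central solution depends continuously on $\mu$. As $\mu\downarrow0$ it converges to a maximally complementary optimal solution $(x^*;y^*;s^*)$, that is, a point in the relative interior of the optimal set [10, 24].

For SDO, let $\sigma$ be the smallest positive eigenvalue of $X^*+S^*$. It measures the gap between the vanishing and nonvanishing eigenvalues of the limit.

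For SOCO, the optimal partition is read from the limit as follows.

- $i\in\mathcal B$ if $(x^*)^i$ is interior, and $i\in\mathcal N$ if $(s^*)^i$ is interior.
- $i\in\mathcal R$ if both are nonzero, and $i\in\mathcal T_1$ if both are zero.
- $i\in\mathcal T_2$ if $(x^*)^i$ is a nonzero boundary point and $(s^*)^i=0$. The class $\mathcal T_3$ is defined symmetrically.

The condition number $\sigma_1$ of [14, 24] is the least of the numbers $\max(x_1^i-\|x^i_{2:n_i}\|)$, $i\in\mathcal B$, and $\max(s_1^i-\|s^i_{2:n_i}\|)$, $i\in\mathcal N$. Further,

$$
\sigma_2:=\min_{i\in\mathcal R}\max\big(x_1^i+s_1^i-\|x^i_{2:n_i}+s^i_{2:n_i}\|\big).
$$

All maxima are taken over the optimal set.

### 2.2. Limits of semi-algebraic functions

The next lemma is used only for upper bounds.

**Lemma 2.2.** *Let $f:(0,\infty)\to\mathbb R$ be continuous, with a finite limit $f_0$ at $0$. Suppose that its graph is the projection of a subset of $\mathbb R^{k+2}$, $k\ge1$, defined by sign conditions on at most $D\ge2$ integer polynomials of degree at most $D$ and height $\tau\ge1$. Then there is $E=D^{O(k)}$ such that*

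(a) *either $f_0=0$ or $2^{-\tau E}\le|f_0|\le2^{\tau E}$;*

(b) *if $0<\delta\le\frac12$ and $\mu\le(\delta2^{-\tau})^E$, then $|f(\mu)-f_0|\le\delta$.*

*Proof.* Quantifier elimination [5, Theorem 14.16] describes the graph by $D^{O(k)}$ bivariate polynomials of degree $D^{O(k)}$ and height $\tau D^{O(k)}$. The graph has empty interior, so the product $\Phi(\mu,z)$ of the nonzero ones vanishes on it. After dividing by a power of $\mu$, we have $\Phi(0,\cdot)\not\equiv0$. Let $e=D^{O(k)}$ and $h=\tau D^{O(k)}$ bound the degree and height of $\Phi$.

Since $\Phi(0,f_0)=0$, Cauchy's root bound gives $f_0=0$ or $2^{-h-1}\le|f_0|\le2^{h+1}$. This proves (a).

Suppose that $\mu\le1$ and $|f(\mu)-f_0|>\delta$. On $(0,\mu)$ the function $f$ takes every value in an open interval of length $\delta$ with endpoint $f_0$. Some such value $z=f(\mu')$ is at distance at least $\delta/(4e)$ from every complex root of $\Phi(0,\cdot)$. Hence

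$$
\Big(\frac{\delta}{4e}\Big)^e\le|\Phi(0,z)|=|\Phi(0,z)-\Phi(\mu',z)|\le\mu\,(e+1)^2\,2^{h+(h+2)e}.
$$

This is impossible in the range of (b), for a suitable $E=D^{O(k)}$. □

## 3. Size of solutions in semidefinite optimization

### 3.1. Repeated squaring inside one matrix product

Fix $r\ge1$ and let $N:=r^2$. Number the pairs $(i,j)\in\{1,\dots,r\}^2$ from $1$ to $N$ in nondecreasing order of $i-j$, breaking ties arbitrarily. We identify a pair with its number $\tau$.

For variables $u_1,\dots,u_N$, define two $2r\times r$ matrices by

$$
B_1(u)_{i+j,\,i}:=u_{(i,j)},\qquad B_2(u)_{i+j,\,j}:=u_{(i,j)},
$$

with all other entries zero. Each variable occurs exactly once in each matrix. For $\tau=(i,j)$, let

$$
q_\tau(u):=\big(B_1(u)^TB_2(u)\big)_{ij}=\sum_d u_{(i,j+d)}\,u_{(i+d,j)}, \tag{3}
$$

where $d$ ranges over the integers for which both pairs exist. We will use one more variable $u_{N+1}$, but $\|u\|_1$ always denotes $\sum_{\tau\le N}|u_\tau|$.

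**Lemma 3.1.** *For $\tau=1,\dots,N$, with an empty maximum taken as zero,*

$$
|q_\tau(u)-u_\tau^2|\le\|u\|_1\max_{\tau<\tau'\le N}|u_{\tau'}|,\qquad \|\nabla q_\tau(u)\|_1\le2\|u\|_1 .
$$

*Proof.* The term $d=0$ of (3) is $u_\tau^2$. For $d\ne0$, the two pairs have differences $i-j-d$ and $i-j+d$. Thus one of them comes strictly after $\tau$, and the other strictly before. The earlier pairs are distinct for distinct $d$, which gives the first bound. For the second, note that $\|\nabla q_\tau(u)\|_1\le\sum_d(|u_{(i,j+d)}|+|u_{(i+d,j)}|)$. □

Given constants $a$ and $\kappa_1,\dots,\kappa_N$, consider the system

$$
u_1=a,\qquad u_{\tau+1}+\kappa_\tau=q_\tau(u),\quad \tau=1,\dots,N. \tag{4}
$$

The offsets $\kappa_\tau$ are zero until Section 5.2. Every unwanted term in $q_\tau$ contains a later variable, and so these terms do not slow down the squaring.

**Lemma 3.2.** *Let $\kappa=0$ and $0<a\le\frac1{32}$. Then* (4) *has a solution with $\|u\|_1\le\frac1{16}$ and*

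$$
0<u_{N+1}\le\tfrac12(2a)^{2^N}.
$$

*Proof.* Put $\xi_1:=a$ and $\xi_{\tau+1}:=2\xi_\tau^2$, so that $\xi_\tau=\frac12(2a)^{2^{\tau-1}}$. This sequence decreases, and its sum is at most $2a\le\frac1{16}$. On the box $\{u_1=a,\ 0\le u_\tau\le\xi_\tau\}$, Lemma 3.1 gives

$$
0\le q_\tau(u)\le\xi_\tau^2+\tfrac1{16}\xi_{\tau+1}\le\xi_{\tau+1}.
$$

Hence $u\mapsto(a,q_1(u),\dots,q_N(u))$ maps the box into itself, and it has a fixed point by Brouwer's theorem. At the fixed point all terms of (3) are nonnegative. Therefore $u_{\tau+1}\ge u_\tau^2>0$ by induction. □

**Example 3.3.** For $r=2$, order the pairs as $(1,2),(1,1),(2,2),(2,1)$. With $\kappa=0$, system (4) reads

$$
u_2=a^2,\qquad u_3=u_2^2+au_4,\qquad u_4=u_3^2+au_4,\qquad u_5=u_4^2 .
$$

The unwanted term $au_4$ changes the third equation only by the factor $1-a$, and it is negligible in the second.

### 3.2. An exact semidefinite formulation

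Let $B(u):=(B_1(u)\ \ B_2(u))$. Let $W(u)$ be the $r\times r$ matrix whose entry in position $\tau=(i,j)$ is $u_{\tau+1}+\kappa_\tau$. With $u_1=a$ fixed, and with symmetric $r\times r$ matrix variables $U,V$, define

$$
S(u,U,V):=\begin{pmatrix}I_{2r}&B(u)\\B(u)^T&Z\end{pmatrix},\qquad
Z:=\begin{pmatrix}U&W(u)\\W(u)^T&V\end{pmatrix}.
$$

This matrix has order $4r$ and is affine in $u_2,\dots,u_{N+1},U,V$. Its coefficient matrices are $0/1$ matrices with nonempty, pairwise disjoint supports, so Assumption 1 holds. For any $u$, it is positive definite when $U$ and $V$ are large multiples of the identity. For $0\le\lambda\le1$, consider

$$
(\mathrm D_\lambda)\qquad\min\{\operatorname{tr}U+\operatorname{tr}V+\lambda u_{N+1}\mid S(u,U,V)\succeq0\}.
$$

The constraint says $Z\succeq B^TB$. We show that equality holds at the optimum.

**Lemma 3.4.** *Let $u^*$ solve* (4) *with $\|u^*\|_1\le\frac1{16}$, and put $B^*:=B(u^*)$. Then $u=u^*$, $Z=(B^*)^TB^*$ is the unique optimal solution of $(\mathrm D_\lambda)$. The optimal multiplier $X^*$ is also unique. Both $X^*$ and the optimal slack $S^*$ have rank $2r$.*

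*Proof.* By (4), the off-diagonal block of $(B^*)^TB^*$ is $W(u^*)$. Hence the stated point is feasible. Its slack $S^*$ has rank $2r$, and the kernel of $S^*$ is the range of

$$
K:=\begin{pmatrix}-B^*\\I_{2r}\end{pmatrix}.
$$

A symmetric matrix $X$ satisfies $XS^*=0$ exactly when $X=K\Lambda K^T$ with $\Lambda$ symmetric. For such $X$,

$$
\langle X,S(u,U,V)\rangle=\langle\Lambda,\,Z-B^TB\rangle+\langle\Lambda,\,(B-B^*)^T(B-B^*)\rangle. \tag{5}
$$

The matrix $X$ satisfies the equations of (P) exactly when the affine function (5) has the same gradient as the objective. We compute this gradient at $u^*$, where the last term does not contribute.

Differentiating in $U$ and $V$ shows that we must have

$$
\Lambda=\begin{pmatrix}I_r&\Gamma\\\Gamma^T&I_r\end{pmatrix}.
$$

Let $\gamma_\tau$ be the entry of $\Gamma$ in position $\tau$. Then

$$
\langle\Lambda,Z-B^TB\rangle=\operatorname{tr}U+\operatorname{tr}V-2\sum_{\tau\le N}u_\tau^2+2\sum_{\tau\le N}\gamma_\tau\big(u_{\tau+1}+\kappa_\tau-q_\tau(u)\big).
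$$

The remaining equations are therefore

$$
\gamma_\tau=2u^*_{\tau+1}+\sum_{\tau'\le N}\gamma_{\tau'}\frac{\partial q_{\tau'}}{\partial u_{\tau+1}}(u^*)\quad(\tau<N),\qquad\gamma_N=\frac\lambda2 .
$$

Write them as $\gamma=\gamma^0+J\gamma$. We have $\|\gamma^0\|_1\le\frac18+\frac12$, and Lemma 3.1 gives $\|J\gamma\|_1\le\frac18\|\gamma\|_1$. So there is exactly one solution, and it satisfies $\|\Gamma\|\le\|\gamma\|_1\le\frac57$.

Thus $\Lambda\succ0$. The matrix $X^*=K\Lambda K^T$ is feasible, has rank $2r$, and is complementary to $S^*$. Both are therefore optimal.

Every optimal $X$ satisfies $XS^*=0$, and hence equals $X^*$ by the computation above. Every optimal $S$ satisfies $SX^*=0$, and hence $SK=0$. This gives $B=B^*$ and $Z=(B^*)^TB^*$. □

### 3.3. Sharp bounds

For the rest of this section, let $\ell\ge6$, $a:=2^{1-\ell}$ and $\kappa=0$. Let $u^*$ be the solution from Lemma 3.2, and put $t:=u^*_{N+1}$. Then

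$$
0<2t\le2^{-(\ell-2)2^{r^2}}. \tag{6}
$$

**Theorem 3.5.**

(a) *For all $r\ge1$ and $\ell\ge6$ there is an SDO problem of order $4r+1$ and height $\ell$ which satisfies Assumptions 1 and 2, strict complementarity, and primal and dual nondegeneracy, and for which*

$$
\log_2(1/\sigma)\ge(\ell-2)\,2^{r^2}.
$$

(b) *Every SDO problem of order $n$ and height $\ell\ge1$ that satisfies Assumptions 1 and 2 has $\log_2(1/\sigma)\le\ell\,2^{O(n^2)}$.*

*Proof.* (a) Replace the constraint of $(\mathrm D_0)$ by

$$
a^{-1}S(u,U,V)\oplus(u_{N+1})\succeq0 .
$$

This LMI is strictly feasible and has height $\ell$. Since $t>0$, the optimal solution is unchanged and remains unique. Its slack has rank $2r+1$ and has $t$ as an eigenvalue.

Complementarity forces the last row and column of an optimal multiplier to vanish. By Lemma 3.4, the multiplier is then unique and has rank $2r$. So strict complementarity holds, and Lemma 2.1 and (6) complete the proof.

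(b) Let $f(\mu)$ be the $j$th largest eigenvalue of $X(\mu)$. Its graph is described by $\mu>0$, the linear equations of (P) and (D), and

$$
XS=\mu I,\quad X=Q\operatorname{diag}(z)Q^T,\quad Q^TQ=I,\quad z_i-z_{i+1}=g_i^2\ \ (i\le n),\quad f=z_j,
$$

where $z_{n+1}:=0$. Summing the squares of these equations gives one equation of degree $6$ and height $O(\ell+\log n)$ in $O(n^2)$ variables. Apply Lemma 2.2(a), and do the same for $S(\mu)$. Since $X^*S^*=0$, the positive eigenvalues of $X^*+S^*$ are those of $X^*$ and $S^*$. □

We now turn the small eigenvalue into a small difference between two optimal values, and then into a large coordinate.

**Theorem 3.6.**

(a) *For all $r\ge1$ and $\ell\ge6$ there is a strictly feasible LMI of order $8r+3$ and height $\ell$, in $(4r+1)(2r+1)+1$ variables, such that one of the variables, $w$, satisfies*

$$
\log_2w\ge(\ell-2)\,2^{r^2}
$$

*at every solution.*

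(b) *Every feasible LMI of order $n$ and height $\ell\ge1$ has a solution of norm at most $2^{\ell\,2^{O(n^2)}}$.*

*Proof.* (a) Let $v$ be the optimal value of $(\mathrm D_0)$, and let $v^-$ be the optimal value of

$$
\min\{\operatorname{tr}U+\operatorname{tr}V\mid S(u,U,V)\oplus(-u_{N+1})\succeq0\}. \tag{7}
$$

Problem (7) is strictly feasible. Its sublevel sets are compact, because the objective is $\operatorname{tr}S-2r$. It excludes the unique optimal solution of $(\mathrm D_0)$, so $v^->v$.

For an upper bound on $v^-$, let $(i,j)$ be the pair numbered $N$. In the optimal solution of $(\mathrm D_0)$, replace $u_{N+1}=t$ by $0$, and add $t$ to $U_{ii}$ and $V_{jj}$. This adds to $S^*$ a matrix whose only nonzero block is

$$
\begin{pmatrix}t&-t\\-t&t\end{pmatrix}\succeq0 .
$$

The new point is feasible for (7). Hence

$$
0<v^--v\le2t. \tag{8}
$$

Write the LMI in (7) as $C+\sum_iy_iA_i\succeq0$. Let $\mathcal L$ be the span of the $A_i$, and put $X_0:=0_{2r}\oplus I_{2r}\oplus(0)$. The objective of (7) is $\sum_iy_i\langle X_0,A_i\rangle$. Strong duality gives

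$$
v^-=\max\{-\langle C,X\rangle\mid X\in X_0+\mathcal L^\perp,\ X\succeq0\},
$$

and this problem is strictly feasible by Lemma 2.1.

The $A_i$ have entries in $\{0,\pm1\}$ and disjoint supports, and $C$ vanishes on these supports. Counting symmetric positions once, we obtain a basis $(H_j)$ of $\mathcal L^\perp$ as follows.

- For each position outside all the supports, take the corresponding symmetric $0/1$ matrix.
- For each $A_i$ occupying $k$ positions, take $k-1$ independent matrices orthogonal to $A_i$. Each is supported on two of these positions and has entries in $\{0,\pm1,\pm2\}$.

Put $X(z):=X_0+\sum_jz_jH_j$ and

$$
g:=-\langle C,X(z)\rangle-\operatorname{tr}U-\operatorname{tr}V .
$$

We have $\langle C,X_0\rangle=0$ and $\langle C,H_j\rangle\in\{0,1,2a\}$. Consider the following LMI in the variables $u_2,\dots,u_{N+1},U,V,z,w$:

$$
S(u,U,V)\oplus X(z)\oplus\begin{pmatrix}g&1\\1&w\end{pmatrix}\succeq0. \tag{9}
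$$

It has order $8r+3$, and its number of variables is $\dim\mathcal L+\dim\mathcal L^\perp+1=(4r+1)(2r+1)+1$. Its coefficients are integer multiples of $a$ of absolute value at most $2$. After multiplication by $a^{-1}$, it has height $\ell$.

Subject to the first two blocks, the maximum of $g$ is $v^--v>0$. Each of these blocks is strictly feasible, so $g>0$ at some point where both are positive definite. Taking $w>1/g$ shows that (9) is strictly feasible.

At any solution of (9), we have $0\le g\le2t$ by (8), and $gw\ge1$. Thus $w\ge1/(2t)$, and the claim follows from (6).

(b) Let the LMI be $C+\sum_iy_iA_i\succeq0$. Keep a maximal linearly independent subset of the $A_i$, and set the other variables to zero. This preserves feasibility. The solutions are then the projections of the real zeros of

$$
\Big\|C+\sum_iy_iA_i-QQ^T\Big\|_F^2 .
$$

This polynomial has degree $4$, height $O(\ell+\log n)$ and $O(n^2)$ variables. By [6], a nonempty real zero set of a polynomial of degree $d$ and height $\tau$ in $k$ variables contains a point of norm at most $2^{\tau d^{O(k)}}$. □

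**Remark 1.** For large $m$ and $n$, choose $r$ maximal subject to the order and the number of variables in Theorem 3.6(a). This gives the lower bound $\ell\,2^{\Omega(\min\{m,n^2\})}$. So the exponent in (1) is optimal up to a factor $\log n$ throughout its range.

**Remark 2.** Regard $C$ and the $A_i$ as Gram matrices of quadratic polynomials $f_0$ and $f_i$ in $n-1$ variables. A solution of the LMI is then a degree-two sum-of-squares proof that $f_0\ge0$ follows from the equations $f_i=0$. Theorem 3.6 shows that such proofs may need $2^{\Omega(n^2)}$ bits. The possibility of exponential bit length in sum-of-squares proofs was pointed out by O'Donnell [18].

## 4. Condition numbers in second-order conic optimization

### 4.1. A lower bound

In Khachiyan's chain, each cone performs one squaring. We show that, at an optimal solution, a cone of dimension $d+2$ can raise a number to the power $d+1$.

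Fix integers $d,\nu\ge1$ and a constant $u_0=a\in(0,\frac12]$. For $k=1,\dots,\nu d$, let $k':=d\lfloor(k-1)/d\rfloor$, and define

$$
\varphi_k(u):=\frac{(u_{k-1}+u_k)^2}{1+u_{k'}}+(u_{k-1}-u_k)^2,\qquad F(u):=\sum_{k=1}^{\nu d}\varphi_k(u).
$$

The quotient is extended in the usual way to a closed convex function with values in $[0,\infty]$. Since $u_0$ is fixed, the squared differences make $F$ strongly convex. So $F$ has a unique minimizer.

**Lemma 4.1.** *The minimizer of $F$ satisfies $0<u_k\le u_{k'}u_{k-1}$ for all $k\ge1$. In particular,*

$$
0<u_{\nu d}\le a^{(d+1)^\nu}.
$$

*Proof.* Assume inductively that $u_0,\dots,u_{k-1}>0$. As a function of $u_k$ alone, $\varphi_k$ is a strictly convex quadratic with minimizer

$$
\hat u:=\frac{u_{k'}u_{k-1}}{2+u_{k'}}>0 .
$$

Multiply $u_k,\dots,u_{\nu d}$ by $\theta\in[0,1]$. The terms $\varphi_i$ with $i<k$ do not change. Each term with $i>k$ is a nonnegative convex function of $\theta$ that vanishes at $0$, so it does not exceed its value at $\theta=1$. By minimality, the scaling cannot decrease $\varphi_k$. This forces $0\le u_k\le\hat u$.

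Suppose that $u_k=0$, and move to the point $(u_0,\dots,u_{k-1},\varepsilon,0,\dots,0)$. For small $\varepsilon>0$, the term $\varphi_k$ drops by at least a positive multiple of $\varepsilon$. The later terms, which were nonnegative, now sum to at most $2\varepsilon^2$. This contradicts minimality, so $u_k>0$.

Applying the inequality along one group of $d$ indices gives $u_{jd}\le u_{(j-1)d}^{\,d+1}$. The last claim follows. □

**Theorem 4.2.** *Let $p\ge3$, $\bar n\ge4p$ and $\ell\ge2$. There is a SOCO problem of height $\ell$, with $p$ cones and total dimension at most $\bar n$, which satisfies Assumptions 1 and 2, strict complementarity, and primal and dual nondegeneracy, and for which*

$$
\log_2(1/\sigma_1)\ge(\ell-1)\Big\lfloor\frac{\bar n}{2p}\Big\rfloor^{p-2}.
$$

*Proof.* Let $\nu:=p-2$, $d:=\lfloor\bar n/(2p)\rfloor-1$ and $a:=2^{1-\ell}$. Define

$$
\pi_0:=1,\qquad v_0:=(u_{k-1}-u_k)_{1\le k\le\nu d},
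$$

$$
\pi_j:=1+u_{(j-1)d},\qquad v_j:=(u_{k-1}+u_k)_{(j-1)d<k\le jd},\qquad j=1,\dots,\nu .
$$

Consider the problem

$$
\begin{aligned}
\min\quad&h_0+\dots+h_\nu\\
\text{s.t.}\quad&a^{-1}(h_j+\pi_j;\ h_j-\pi_j;\ 2v_j)\in\mathbb L_+,\qquad j=0,\dots,\nu,\\
&u_{\nu d}\ge0 .
\end{aligned} \tag{10}
$$

It has $p$ cones, total dimension $2\nu(d+1)+3\le\bar n$, and height $\ell$. It is strictly feasible, and its slack determines its variables.

The $j$th cone constraint says that $h_j\pi_j\ge\|v_j\|^2$ and $h_j,\pi_j\ge0$. Thus (10) minimizes $F$ subject to $u_{\nu d}\ge0$. By Lemma 4.1, it has a unique optimal solution, at which the last slack is a number $t\in(0,a^{(d+1)^\nu}]$.

Every other optimal slack $s^j$ lies on the boundary of its cone and has $s^j_1-s^j_2=2\pi_j/a>0$. By complementarity, its multiplier is $x^j=\rho_jR_js^j$ for some $\rho_j\ge0$. The equation of (P) that belongs to $h_j$ reads $x^j_1+x^j_2=a$. It determines $\rho_j$ and shows that $\rho_j>0$. The multiplier of the last constraint is zero.

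Hence the primal optimal solution is unique, the first $p-1$ cones belong to $\mathcal R$, and the last belongs to $\mathcal N$. So strict complementarity holds and $\sigma_1=t$. Lemma 2.1 gives the remaining assertions. □

**Remark 3.** The central path itself reflects this small condition number. Multiply the objective of (10) by $4\bar n^2$, and let $\Delta:=u(\mu)-u^*$. The duality gap is $p\mu$, so strong convexity gives

$$
\frac{\Delta_{\nu d}^2}{\nu d}\le\sum_k(\Delta_{k-1}-\Delta_k)^2\le F(u(\mu))-F(u^*)\le\frac{p\mu}{4\bar n^2}.
$$

The last slack is therefore at most $t+\sqrt\mu/2$. Its product with its multiplier is $\mu$. Thus, for every $\mu>4t^2$, the multiplier exceeds the slack, although the slack is the one that stays positive in the limit.

### 4.2. Identification of the partition and of the quadratic convergence region

The central path lies in a space of dimension $2\bar n+m$, but $2p$ scalars suffice to describe it.

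**Lemma 4.3.** *Let a SOCO problem of height $\ell\ge1$, with $\bar n\ge2$, satisfy Assumptions 1 and 2. Let $\psi$ be an integer polynomial of degree $\bar n^{O(1)}$ and height $\ell\bar n^{O(1)}$. Then Lemma 2.2 applies to $f(\mu):=\psi(x(\mu);y(\mu);s(\mu))$ with $\tau=\ell\bar n^{O(1)}$ and $E=\bar n^{O(p)}$.*

*Proof.* For $\rho,\eta\in\mathbb R^p$ with $\rho>0$, consider the square linear system

$$
Ax=b,\qquad A^Ty+s=c,\qquad x^i+\rho_is^i=\eta_ie_i,\quad i=1,\dots,p. \tag{11}
$$

It is nonsingular, since its homogeneous version implies $A\operatorname{diag}(\rho_iI_{n_i})A^Ty=0$. By Cramer's rule, its solution $\omega(\rho,\eta)$ is a quotient of integer polynomials of degree $O(\bar n)$ and height $\ell\bar n^{O(1)}$.

By (2), every central solution solves (11), with $\rho_i=\mu/((s^i)^TR_is^i)$ and $\eta_i=2\rho_is_1^i$. Hence $(\mu,z)$ is on the graph of $f$ exactly when there are $\rho>0$ and $\eta$ such that $\omega(\rho,\eta)$ is interior, satisfies (2), and has $\psi(\omega(\rho,\eta))=z$.

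Clear denominators by even powers of the determinant. The result is a description with $2p$ quantified variables and $O(\bar n)$ polynomials of degree $\bar n^{O(1)}$ and height $\ell\bar n^{O(1)}$. □

We recall the facts about the Newton method of [14, Section 3.1] that we need. Assume primal and dual nondegeneracy. If $\mathcal R=\emptyset$, the optimal solution is obtained from the partition by solving linear systems. Otherwise, Newton's method is applied to a quadratic map $G$ in at most $4\bar n$ variables, which has the following properties.

- The coefficients of $G$ are, up to sign, entries of the data or $0,1,2$.
- The starting point $\vartheta(\mu)$ consists of coordinates of the central solution, up to sign, and the quotients $x_1^i(\mu)/(2s_1^i(\mu))$ for $i\in\mathcal R$.
- The limit $\bar\vartheta$ of $\vartheta(\mu)$ is a root of $G$ that determines the optimal solution.
- The Jacobian $\nabla G(\bar\vartheta)$ is nonsingular [14, Lemma 3.5].

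Put $\beta_1:=\|\nabla G(\bar\vartheta)^{-1}\|$, and let $L_G$ be a Lipschitz constant of $\nabla G$. Newton's method converges quadratically from every point at distance less than $1/(2\beta_1L_G)$ from $\bar\vartheta$ [14, Lemma 3.8].

**Theorem 4.4.** *There are numbers $H_1,H_2\le\ell\bar n^{O(p)}$, depending only on $\ell,\bar n,p$, such that the following holds for every SOCO problem as in Lemma 4.3.*

(a) *$\sigma_1,\sigma_2\ge2^{-H_1}$.*

(b) *If $\mu\le2^{-H_2}$, then all six classes $\mathcal B,\mathcal N,\mathcal R,\mathcal T_1,\mathcal T_2,\mathcal T_3$ are obtained by comparing with $2^{-H_1}$ the values at the central solution of*

$$
x_1^i,\qquad s_1^i,\qquad(x^i)^TR_ix^i,\qquad(s^i)^TR_is^i,\qquad i=1,\dots,p. \tag{12}
$$

(c) *If both nondegeneracy conditions hold and $\mathcal R\ne\emptyset$, then $\beta_1\le2^{H_1}$, and Newton's method converges quadratically from $\vartheta(\mu)$ for every $\mu\le2^{-H_2}$.*

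*Proof.* Call a positive number *moderate* if its logarithm has absolute value at most $\ell\bar n^{O(p)}$. By Lemmas 4.3 and 2.2(a), each coordinate of $(x^*;y^*;s^*)$, and the limit of each quantity in (12), is either zero or moderate in absolute value.

(a) At the limit, for $i\in\mathcal B$,

$$
x_1^i-\|x^i_{2:n_i}\|\ge\frac{(x^i)^TR_ix^i}{2x_1^i},
$$

and the same holds for $s^i$ with $i\in\mathcal N$. For $i\in\mathcal R$, the vectors $x^i_{2:n_i}$ and $s^i_{2:n_i}$ point in opposite directions. So the expression defining $\sigma_2$ equals $2\min\{x_1^i,s_1^i\}$. All these lower bounds are moderate.

(b) The partition is determined by which of the quantities (12) have limit zero. Choose $H_1$ so that each nonzero limit is at least $2^{1-H_1}$, and apply Lemma 2.2(b) with $\delta=2^{-H_1-1}$.

(c) The product

$$
\det\nabla G(\vartheta(\mu))\prod_{i\in\mathcal R}\big(2s_1^i(\mu)\big)^{4\bar n}
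$$

is a polynomial in the central solution to which Lemma 4.3 applies. Its limit is nonzero, so $|\det\nabla G(\bar\vartheta)|$ is moderate. The entries of $\nabla G(\bar\vartheta)$ have moderate upper bounds. By the cofactor formula, so does $\beta_1$. Also $L_G\le\bar n^{O(1)}$, since the quadratic terms of $G$ do not involve the data. Hence the convergence region contains a ball of moderate radius.

The denominators in $\vartheta(\mu)$ have moderate limits. Therefore $\vartheta(\mu)$ lies in this ball once every coordinate of the central solution is within a suitable moderate $\delta$ of its limit. By Lemma 2.2(b), this holds for all $\mu\le2^{-\ell\bar n^{O(p)}}$.

Finally, fix $H_1$ large enough for all three parts, and then fix $H_2$. □

Theorem 4.4 bounds the starting accuracy for the method of [14] in terms of the data alone. It needs no error bound constants and no separate assumption about $\mathcal T_1,\mathcal T_2,\mathcal T_3$. Together with Theorem 4.2, it shows that the worst case of $\log(1/\sigma_1)$ is $\ell\bar n^{\Theta(p)}$ for $3\le p\le\bar n^{1-\epsilon}$ and large $\bar n$.

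## 5. Discussion

### 5.1. Linear matrix inequalities with few variables

For fixed $m$, Khachiyan's example has solutions of bit length $O(\ell)$, regardless of $n$. We now show that the growth $n^{\Theta(m)}$ permitted by (1) does occur.

Let $T(\alpha,\beta)$ be the tridiagonal matrix of the quadratic form

$$
\sum_{k=1}^{2d}\big(z_k^2-2\alpha z_kz_{k-1}+\beta z_{k-1}^2\big)
$$

in $z=(z_0,\dots,z_{2d})$. Let $Y(\alpha',\beta')$ be the matrix with two columns defined by $Y^Tz=(z_d-\alpha'z_0;\ z_{2d}-\beta'z_0)$. Put

$$
M(\alpha,\beta,\alpha',\beta'):=\begin{pmatrix}T(\alpha,\beta)&Y(\alpha',\beta')\\Y(\alpha',\beta')^T&3I_2\end{pmatrix}.
$$

This matrix has order $2d+3$ and is affine in its four arguments.

**Lemma 5.1.** *Let $0<\alpha\le\frac12$ and $\beta=\alpha^2$. Then $M(\alpha,\beta,\alpha',\beta')\succeq0$ if and only if $\alpha'=\alpha^d$ and $\beta'=\alpha^{2d}$.*

*Proof.* We have $z^TTz=\sum_k(z_k-\alpha z_{k-1})^2$, which vanishes at $\bar z=(1,\alpha,\dots,\alpha^{2d})$. If $M\succeq0$, then $(\bar z;0)$ is in its kernel. Hence $Y^T\bar z=0$, which gives the stated values.

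Conversely, for $j\le2d$,

$$
z_j-\alpha^jz_0=\sum_{k=1}^j\alpha^{j-k}(z_k-\alpha z_{k-1}).
$$

By the Cauchy–Schwarz inequality, the square of this sum is at most $\frac43z^TTz$. For the stated values of $\alpha',\beta'$ we obtain $YY^T\preceq\frac83T$. Thus the Schur complement $T-\frac13YY^T$ is positive semidefinite. □

**Theorem 5.2.** *Let $m\ge3$, $n\ge5m$ and $\ell\ge4$. There is a feasible LMI of height $\ell$ and order at most $n$, in at most $m$ variables, such that one of the variables, $w$, satisfies*

$$
\log_2w\ge(\ell-3)\Big(\frac n{2m}\Big)^{\lfloor(m-1)/2\rfloor}
$$

*at every solution.*

*Proof.* Let $\nu:=\lfloor(m-1)/2\rfloor$, $d:=\lceil n/(2m)\rceil$ and $k:=\lfloor\ell/2\rfloor-1$. Fix $\alpha_0:=2^{-k}$ and $\beta_0:=4^{-k}$. Consider

$$
\bigoplus_{j=1}^\nu M(\alpha_{j-1},\beta_{j-1},\alpha_j,\beta_j)\ \oplus\ \begin{pmatrix}\beta_\nu&1\\1&w\end{pmatrix}\succeq0 .
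$$

This LMI has $2\nu+1\le m$ variables. Its order is

$$
\nu(2d+3)+2\le\frac{m-1}2\Big(\frac nm+5\Big)+2\le n .
$$

After multiplication by $4^k$, it has height $\ell$.

By Lemma 5.1 and induction, the first $\nu$ blocks are positive semidefinite exactly when $\alpha_j=\alpha_0^{d^j}$ and $\beta_j=\alpha_j^2$ for all $j$. The last block then says that $\log_2w\ge2kd^\nu$. Since $2k\ge\ell-3$, the claim follows. □

### 5.2. Transition points of the optimal partition

Let the matrix $c$ of an SDO problem depend affinely on a parameter $a$ in an interval on which Assumptions 1 and 2 hold. A *transition point* is a value of $a$ at which the pair of ranks of a maximally complementary optimal solution is not locally constant [16]. There are finitely many of them [11].

In LO with $n$ inequalities, each optimal partition occupies an interval, so the partition changes fewer than $2^n$ times. The construction of Section 3 shows that SDO behaves differently.

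**Theorem 5.3.**

(a) *For every even $r$ there is a parametric SDO problem of order $4r+2$, with rational data, that has at least $2^{r^2/2}$ transition points.*

(b) *A parametric SDO problem of order $n$ with real data has at most $2^{O(n^2)}$ transition points.*

*Proof.* (a) Put $\xi_1:=2^{-10}$, $\xi_{\tau+1}:=\xi_\tau^2$ and $\kappa_\tau:=1.9\,\xi_{\tau+1}$. Let $a$ range over $[-1.5\xi_1,1.5\xi_1]$, and write $z_\tau:=u_\tau/\xi_\tau$.

On the box $|z_\tau|\le1.95$ we have $\|u\|_1\le2^{-9}$. Lemma 3.1 then gives

$$
\frac{q_\tau(u)-\kappa_\tau}{\xi_{\tau+1}}=z_\tau^2-1.9+\varepsilon_\tau,\qquad|\varepsilon_\tau|\le0.01. \tag{13}
$$

The right-hand side lies in $[-1.95,1.95]$. By Brouwer's theorem, (4) has a solution $u(a)$ in the box. It is unique by Lemma 3.4. Its graph is compact, so it depends continuously on $a$.

Call a parameter interval a *$\tau$-crossing* if $z_\tau\le-1.5$ at one endpoint and $z_\tau\ge1.5$ at the other. The whole range is a $1$-crossing. Every $\tau$-crossing contains three points, in order, at which $|z_\tau|$ equals $1.4$, $0$ and $1.4$. Applying (13) twice, we obtain

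$$
z_{\tau+2}\le0.07^2-1.89<-1.5\quad\text{at the outer points},
$$

$$
z_{\tau+2}\ge1.89^2-1.91>1.5\quad\text{at the middle point}.
$$

So every $\tau$-crossing contains two $(\tau+2)$-crossings with disjoint interiors. Consequently there are $2^{N/2}$ intervals with disjoint interiors on each of which $u_{N+1}(a)$ changes sign.

Now consider

$$
\min\{\operatorname{tr}U+\operatorname{tr}V+w\mid S(u,U,V)\oplus(w)\oplus(w-u_{N+1})\succeq0\}.
$$

The parameter $a$ enters only the constant matrix, and it does so affinely. Let $\lambda=1$ if $u_{N+1}(a)>0$, and $\lambda=0$ otherwise. Every feasible point has $w\ge\lambda u_{N+1}$. Lemma 3.4 therefore shows that the optimal solution is unique, with $u=u(a)$ and $w=\max\{0,u_{N+1}(a)\}$. Assumption 2 follows from Lemma 2.1.

The optimal slack has rank $2r$ if $u_{N+1}(a)=0$, and rank $2r+1$ otherwise. Hence each of the $2^{N/2}$ intervals has a transition point in its interior.

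(b) There is an optimal $S$ of rank at least $k$ exactly when the linear equations of (P) and (D) have a solution satisfying

$$
X=Q_1Q_1^T,\qquad S=Q_2Q_2^T,\qquad\langle X,S\rangle=0,\qquad Q_3^TSQ_3=I_k .
$$

These equations have degree at most $3$ in $O(n^2)$ variables, including $a$. By Milnor's bound [13], their real solution set has $2^{O(n^2)}$ connected components. Each component projects to an interval on the $a$-axis. The same holds with $X$ in place of $S$ in the last equation. Every transition point is an endpoint of one of these intervals, for some $k\le n$. □

## 6. Conclusion and future studies

An LMI of order $n$ can carry out $\Theta(n^2)$ consecutive squarings. As a result, the worst-case bit length of its solutions, the logarithm of the inverse condition number, and the number of transition points all grow like $2^{\Theta(n^2)}$. In SOCO, a single cone can raise a number to a power proportional to its dimension. The accuracy needed to identify the optimal partition therefore depends on the dimensions of the cones, and not only on their number. In both settings, the small condition numbers occur in nondegenerate, strictly complementary problems.

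Several questions remain open.

- For $m$ between $n^{1-\epsilon}$ and $o(n^2)$, the lower and upper bounds on the size of solutions can still differ by a factor $\log n$ in the exponent.
- We do not know whether Theorem 5.2 holds for strictly feasible LMIs.
- The small slack in Theorem 3.5 belongs to one inactive constraint, and we have not shown that the central path makes many turns. It would be interesting to decide whether its total curvature can also reach $2^{\Omega(n^2)}$.
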